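# Optimal observability for permutation state-space models with a prescribed output matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state-space models whose state matrix $A$ is a permutation, and ask how well the hidden state can be observed when the output matrix $C\in\mathbb R^{m\times n}$ is fixed and only the permutation may be chosen. Our results are threefold. We determine exactly which $C$ are observable under some permutation; the only nontrivial exceptions occur when $n$ is a power of two. We show that, under a moment condition on the column norms, some $n$-cycle makes the observability matrix a multiple of an isometry on mean-zero states, up to a factor $1+o(1)$ and uniformly in $m$. Equivalently, any such list of vectors, in any dimension, can be ordered so that all its nontrivial Fourier coefficients have asymptotically the same norm. Lastly, we show that the threshold for the moment condition is exactly $t^2\log t$.

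**Key words.** State-space models, observability, permutations, roots of unity, circulant matrices, flat polynomials, discrepancy

## I. Introduction

A state-space model is observable if its outputs determine its initial hidden state. Gracyk [1] proposes enforcing observability in neural models by training $A$ toward a permutation matrix whose eigenvalues are the distinct $n$-th roots of unity, that is, toward an $n$-cycle. This is the cheapest method in [1], and it is described there as the most restrictive.

All $(n-1)!$ cycles have the same spectrum, so a spectral loss cannot distinguish them. The output matrix can. For
$$C=\begin{pmatrix}1&0&2&3\\0&1&3&2\end{pmatrix},$$
the standard cycle has the unobservable state $(1,-1,1,-1)$, while the cycle visiting the columns in the order $1,2,4,3$ is observable. We therefore ask: **given $C$, is there a permutation that makes the system observable, and how well conditioned can it be?**

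### A. Related work

Theorem 1 of [1] seeks a condition on $C$ under which every cycle works. It does not consider choosing the cycle, or conditioning. Cyclic state matrices also appear in reservoir computing [2].

For $m=1$ the observability matrix of a cycle is a circulant. Mercer [3] studies $0/1$ polynomials with no zeros on the unit circle, which is related to the two-valued case of our first result. Well-conditioned sign matrices are constructed in [4], [5]. Steinerberger [6] obtains circulant ones from the flat Littlewood polynomials of [7]. Kahane [8] constructs ultraflat polynomials with complex unimodular coefficients.

The strongest results we know are those of OpenAI [9], [10], which give sign polynomials of modulus $(1+o(1))\sqrt n$ on the unit circle. In these flatness results the coefficients are scalars chosen by the construction. Ours are prescribed vectors, possibly unbounded, all distinct and of growing dimension, and only their order is free.

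Lemmas 5 and 6 adapt the construction of [9] from two signs to finitely many values; the ideas in those proofs belong to [9], with binary rounding going back to [11]. Lemma 2 is a vector-valued form of the partial coloring method of Beck and Spencer [12], [13]. Repairing a few small Fourier coefficients by discrepancy is an idea we take from [7].

### B. Contributions

Our contributions are the following.

- We classify the output matrices that admit an observable permutation, for all $m$ and $n$ (Theorem 1).
- We attain asymptotically optimal conditioning by choice of the cycle alone, with a bound on $n$ that does not depend on $m$ (Theorem 2).
- We determine exactly which moment conditions suffice for this (Theorem 3). Reaching the threshold uses a dimension-free rearrangement inequality in $L^2\log L$ (Lemma 4).

## II. Preliminaries

### A. Control theory

The pair $(C,A)$ is observable when
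$$\mathcal O=\begin{pmatrix}C\\CA\\\vdots\\CA^{n-1}\end{pmatrix}$$
has full column rank. By the Hautus lemma, this holds exactly when $C$ annihilates no eigenvector of $A$.

Let $c_j$ be the columns of $C$ and $\bar c$ their mean. Let $C^\circ$ have columns $c_j-\bar c$. When $C^\circ\ne0$, the *normalized columns* are $x_j=\sqrt n\,(c_j-\bar c)/\|C^\circ\|_F$.

### B. Fourier setup

Put $e(t)=\exp(2\pi it)$. For a function $x$ from $\mathbb Z_n$ to a Euclidean space, set
$$\hat x(k)=n^{-1/2}\sum_jx_j\,e(jk/n),\qquad \|x\|_p^p=\frac1n\sum_j\|x_j\|^p .$$
Let $\Phi(t)=t^2\log(3+t^2)$, and define
$$\|x\|_\Phi=\inf\Big\{s>0:\frac1n\sum_j\Phi(\|x_j\|/s)\le1\Big\}.$$
The letter $K$ denotes absolute constants, which may change from line to line. We have $\|x\|_2\le\|x\|_\Phi\le K\|x\|_4$, and $\Phi(st)\le s^4\Phi(t)$ for $s\ge1$. We write $\Delta_q$ for the probability simplex with vertices $\mathbf e_1,\dots,\mathbf e_q$.

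### C. Quoted results

Besides textbook inequalities, we use three results.

**(H) Concentration** [14, Theorem 2.1]. There is an absolute $c_0>0$ such that, for a linear map $Y$ on $\mathbb R^N$ and uniform $\zeta\in\{\pm1\}^N$,
$$\mathbb P\big(\big|\|Y\zeta\|-\|Y\|_F\big|>u\|Y\|\big)\le2\exp(-c_0u^2).$$

**(Q) Quadratic phases** [9, Section 4]. Fix $\beta\neq0$ and $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$. As $R\to\infty$, the integral $\int\chi(z)e(R\beta z^2/2-wz)\,dz$ has modulus at most $(1+o(1))(R|\beta|)^{-1/2}$, uniformly in $w$. For $|w|\ge R|\beta|/2$, integration by parts shows that it is $O_N((R+|w|)^{-N})$ for every $N$.

**(P) Signed interval packing** [9, Lemma 3.1]. Let $\alpha_1,\dots,\alpha_r\in\mathbb Z^d\setminus\{0\}$, $r\ge2$, be pairwise nonparallel, and let $w_i>0$ satisfy $2\sum w_i<1$. There exist $H\ge1$ and $\theta_1,\dots,\theta_H\in\mathbb T^d$ such that the $2rH$ closed arcs of $\mathbb T=\mathbb R/\mathbb Z$ with centers $\pm\alpha_i\cdot\theta_h$ and lengths $w_i/H$ are pairwise disjoint.

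## III. Introductory methods

Choosing an $n$-cycle amounts to indexing the columns of $C$ by $\mathbb Z_n$ so that $A$ is the shift.

**Lemma 1.** For an $n$-cycle, the singular values of $\mathcal O$ are $\|\sum_jc_je(jk/n)\|$, $k\in\mathbb Z_n$. They equal $\|C\mathbf 1\|$ on the constant state and $\|C^\circ\|_F\|\hat x(k)\|$, $k\ne0$, on $\mathbf 1^\perp$.

*Proof.* The vectors $v_k=n^{-1/2}(e(jk/n))_j$ are orthonormal eigenvectors of $A$ whose eigenvalues are the distinct $n$-th roots of unity. Hence the $\mathcal Ov_k$ are orthogonal, and $\|\mathcal Ov_k\|^2=n\|Cv_k\|^2$. $\square$

For any permutation matrix, $\|\mathcal O\mathbf 1\|=\sqrt n\|C\mathbf 1\|$, and the restriction of $\mathcal O$ to $\mathbf 1^\perp$ has squared Frobenius norm $n\|C^\circ\|_F^2$. Therefore
$$\sigma_{\min}(\mathcal O)\le\min\Big\{\|C\mathbf 1\|,\ \sqrt{\tfrac n{n-1}}\,\|C^\circ\|_F\Big\}.\tag{1}$$

## IV. Theoretical results

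Proofs of the theorems are in the appendix.

### A. Observability with some permutation

Call $C$ *exceptional* if $n\ge4$ is a power of two and the columns take exactly two values, one of which occurs exactly twice.

**Theorem 1.** Let $n\ge2$. Some $n$-cycle makes $(C,A)$ observable if and only if $C\mathbf 1\ne0$, $C^\circ\ne0$, and $C$ is not exceptional. Some permutation matrix does so if and only if $C\mathbf 1\neq0$, $C^\circ\ne0$, and $C$ is not an exceptional matrix of rank one.

### B. Observability with optimal conditioning

Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. Call $C$ *$(\psi,M)$-bounded* if $C^\circ\ne0$ and $\frac1n\sum_j\psi(\|x_j\|)\le M$.

**Theorem 2.** Suppose $\psi(t)/(t^2\log t)\to\infty$. For all $M,\varepsilon>0$ there is $n_0(\psi,M,\varepsilon)$ with the following property. For every $n\ge n_0$, every $m\ge1$ and every $(\psi,M)$-bounded $C\in\mathbb R^{m\times n}$, some $n$-cycle satisfies
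$$(1-\varepsilon)\|C^\circ\|_F\|h\|\le\|\mathcal Oh\|\le(1+\varepsilon)\|C^\circ\|_F\|h\|\qquad\text{for all }h\perp\mathbf 1 .$$

*Corollary.* By Lemma 1 and (1), for these $C$,
$$\max_{A\text{ a permutation}}\sigma_{\min}(\mathcal O)=(1+o(1))\min\{\|C\mathbf 1\|,\|C^\circ\|_F\}.$$

*Remark.* A bounded moment of any order $p>2$ suffices. Nothing is assumed about the directions of the columns.

*Remark.* Every $A$ with $\|A\|\le1$ has $\sigma_{\min}(\mathcal O)\le\|C\|_F$, and $\|C\|_F^2=\|C^\circ\|_F^2+\|C\mathbf 1\|^2/n$. So if in addition $\|C^\circ\|_F\le\|C\mathbf 1\|=o(\sqrt n\|C^\circ\|_F)$, a cycle is asymptotically optimal among all contractions.

### C. Sharpness of the moment condition

**Theorem 3.** Suppose $\liminf_{t\to\infty}\psi(t)/(t^2\log t)<\infty$. For every $L\ge1$ there is $M$ such that, for infinitely many $n$, some $(\psi,M)$-bounded $C\in\mathbb R^{1\times n}$ gives $\mathcal O|_{\mathbf 1^\perp}$ condition number greater than $L$ under every $n$-cycle.

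## V. Conclusions and limitations

Cycles with identical spectra can differ greatly in observability. For a broad class of output matrices, the best cycle asymptotically attains the bound (1), however many outputs there are.

Theorem 2 is existential, and we give neither a useful bound on $n_0$ nor a training algorithm. It controls only the $n$-th roots of unity, so it does not imply the whole-circle theorem of [10].

## Appendix

### A. Observability with some permutation

*Proof of Theorem 1.* For cycles, Lemma 1 shows that $C\mathbf 1\ne0$ and $C^\circ\ne0$ are necessary. Assume both. It remains to treat $k\ne0$. For existence we may take the columns to be real numbers, by applying a linear functional that separates distinct columns.

Split the entries into pairs, with one left over if $n$ is odd. Put the $l$-th pair at positions $l$ and $1-l$, and the leftover at $(n+1)/2$. With $\theta=2\pi k/n\in(0,2\pi)$ and $d_l=c_l-c_{1-l}$,
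$$\operatorname{Im}\Big(\exp(-i\theta/2)\sum_jc_j\exp(ij\theta)\Big)=\sum_{l\le n/2}d_l\sin\big((l-\tfrac12)\theta\big).\tag{2}$$
The partial sums of these sines are Fejér's $\sin^2(l\theta/2)/\sin(\theta/2)\ge0$. By summation by parts, (2) is positive if $d_1>d_2\ge d_3\ge\dots\ge0$, where $d_l=0$ for $l>n/2$. So it suffices that exactly one pair joins a maximum to a minimum.

Form one such pair. Pair the remaining maxima among themselves, and likewise the minima. If at most one extreme value is left, finish arbitrarily. If two are left and an intermediate value exists, pair it with the leftover maximum and finish arbitrarily. This leaves only the case of two values, both of even multiplicity.

If both multiplicities are at least four, use four mixed pairs with $(d_1,\dots,d_4)=d\,(-1,1,1,1)$, and make all other differences zero. Then (2) equals
$$d\sin(\theta/2)\,(y^3+2y^2-2),\qquad y=2\cos\theta .$$
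The cubic is irreducible by Eisenstein's criterion and has discriminant $-44$. All algebraic conjugates of $y$ are real, so $y$ is not a root.

Suppose instead that a column $a$ occurs twice, at distance $h\ne0$, and the others equal $b$. The singular values for $k\ne0$ are $\|a-b\|\,|1+e(hk/n)|$. If $n$ has an odd prime factor $p$, then $h=n/p$ works. If $n$ is a power of two, $hk\equiv n/2$ is solvable for every $h$, and no cycle works.

For general permutations, $C\mathbf 1\ne0$ remains necessary. A permutation with several cycles has a fixed space of dimension at least two, so it requires $\operatorname{rank}C\ge2$. If $C$ is exceptional of rank two, fix one state with column $a$ and cycle the rest. A basis of the fixed space maps to the independent vectors $a$ and $a+(n-2)b$. Every other eigenvector maps to a nonzero multiple of $a-b$, and the Hautus lemma applies. $\square$

### B. Signs and rearrangements in any dimension

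**Lemma 2.** Let $\sigma\ge\lambda>0$. Let $Y_k$ be finitely many linear maps on $\mathbb R^N$ with $\|Y_k\|_F\le\sigma$ and $\|Y_k\|\le\lambda$. Given $u_k\ge1$, put
$$t=(\sigma/\lambda)^3\sum_k\exp(-c_0u_k^2/4).$$
Let $\mathcal E=-\mathcal E\subset\{\pm1\}^N$ have probability at least $3/4$. There are $\zeta,\zeta'\in\mathcal E$ such that $\omega=(\zeta-\zeta')/2$ has at most $K\sqrt{Nt}$ zero entries and
$$\|Y_k\omega\|\le\|Y_k\|_F+2u_k\lambda\quad\text{for all }k.$$

*Proof.* Fix $k$ and drop it from the notation. Let $P_i$ project onto the orthogonal complement of the left singular vectors of $Y$ with singular values above $2^{-i}\lambda$. There are at most $D_i=4^i(\sigma/\lambda)^2$ such vectors, and $P_0$ is the identity. Let $I(\zeta)$ be the least $i$ with $\|P_iY\zeta\|\le\|Y\|_F+u\lambda$. By (H), for $i\ge1$,
$$\pi_i:=\mathbb P(I\ge i)\le2\exp(-c_0u^24^{i-1}).$$

Round each singular coordinate of $(1-P_I)Y\zeta$ to the nearest multiple of $\lambda/\sqrt{D_I}$. The resulting vector $W(\zeta)$ is within $\|Y\|_F+2u\lambda$ of $Y\zeta$.

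An integer random variable $U$ has entropy at most $K(\mathbb E|U|)^{1/2}$. Encode $W$ by the rounded integers at each level $i\ge1$, set to zero unless $I=i$. Each singular coordinate has second moment at most $\lambda^2$, so Cauchy–Schwarz gives $\mathbb E|U|\le2\sqrt{D_i\pi_i}$ for each of them. The entropy of $W$ is thus at most
$$K\sum_{i\ge1}D_i^{5/4}\pi_i^{1/4}\le K(\sigma/\lambda)^3\exp(-c_0u^2/4).$$

If $t<1/4$, a union bound gives $\zeta\in\mathcal E$ with all $I_k=0$, and we take $\zeta'=-\zeta$.

Otherwise, $(W_k)_k$ has entropy at most $Kt$. By Markov's inequality, at most $\exp(2Kt)$ of its values carry half the probability. It is therefore constant on some $\mathcal A\subset\mathcal E$ of probability at least $\frac14\exp(-2Kt)$. By the bounded differences inequality, a uniform point has expected Hamming distance at most $K\sqrt{Nt}$ from each of $\mathcal A$ and $-\mathcal A$. Hence some $\zeta,\zeta'\in\mathcal A$ agree in at most $K\sqrt{Nt}$ places. The vectors $W_k$ cancel in $Y_k\omega$. $\square$

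**Lemma 3.** Let $v_{jk}$, $1\le j\le n$, $k\in\mathbb Z_n$, be Euclidean vectors, and put $w_j=\max_k\|v_{jk}\|$. There are signs with
$$\max_k\Big\|n^{-1/2}\sum_j\zeta_jv_{jk}\Big\|\le K\|w\|_\Phi .$$
In particular, if only $N$ of the $w_j$ are nonzero, the bound is at most $K(N/n)^{1/4}\max_jw_j$.

*Proof.* First consider $N$ indices with $w_j\le1$. Lemma 2 with $\sigma=\lambda=\sqrt N$ and $u_k^2=K\log(3n/N)$ signs at least half of them. Iterating signs all of them, with sums of norm at most $K\sqrt{N\log(3n/N)}$.

Next suppose $\|w\|_4\le K$. In decreasing order, $w_j\le K(n/j)^{1/4}$. Apply the previous bound to each dyadic range of $j$. The errors are summable, with total $K\sqrt n$.

Now suppose $\|w\|_\Phi=1$, with $w$ decreasing. Then $w_j^2\le n/j$. For $S=1,2,4,\dots$, let
$$J_S=\{j:n\exp(-2S)<j\le n\exp(-S)\}.$$
Splitting at $w_j^2=\exp(S/2)$ gives $\sum_{J_S}w_j^2\le\sigma_S^2:=4n/S$.

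We partially sign these blocks in order of decreasing $S$. For block $J_S$ we use Lemma 2 with $Y_k\zeta=\sum_{J_S}\zeta_jv_{jk}$ and $\sigma=\lambda=\sigma_S$. Let $\|f\|_*$ be the norm with unit ball $\{f:\frac1n\sum_k\exp\|f(k)\|^2\le2\}$. By (H) and Markov's inequality, the event
$$\mathcal E=\{\zeta:\|(Y_k\zeta)_k\|_*\le K_1\sigma_S\}$$
has probability at least $3/4$ for an absolute $K_1$. The partial signing $\omega$ inherits this bound by convexity.

Let $F(k)$ be the sum contributed by the blocks treated before $J_S$. Then $\|F\|_*\le3K_1\sigma_S$. So, for an absolute $K_2$, the set $E=\{k:\|F(k)\|>K_2\sqrt n\}$ has at most $2n\exp(-10S)$ elements. Take $u_k=1$ on $E$ and $u_k=K\sqrt S$ elsewhere, so that $t\le3n\exp(-10S)$.

Each block adds at most $K\sqrt n$ at each $k$, and at most $3\sigma_S$ wherever the running sum exceeds $K_2\sqrt n$. Since $\sum_S\sigma_S\le K\sqrt n$, all running sums stay below $K\sqrt n$.

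At most $Kn\exp(-5S)$ indices of $J_S$ remain unsigned, and each has $w_j^4\le\exp(4S)$. All these indices, together with those having $j>n\exp(-1)$, satisfy $\sum w_j^4\le Kn$. The second paragraph signs them. $\square$

**Lemma 4.** Partition $\mathbb Z_n$ into classes. Let $x$ be a Euclidean-valued function on $\mathbb Z_n$, and let $\bar x$ replace each value by its class mean. Some class-preserving permutation $\pi$ satisfies
$$\max_k\|\widehat{x\circ\pi}(k)-\hat{\bar x}(k)\|\le K\|x-\bar x\|_\Phi .$$

*Proof.* For $r$ with class means zero, put $V(r)=\min_\pi\max_k\|\widehat{r\circ\pi}(k)\|$. Let $V^*<\infty$ be its supremum over $\|r\|_\Phi=1$.

Given such an $r$, choose a uniformly random maximum matching in each class. Replace both members of each pair by their average, obtaining $r'$. The function $s\mapsto s\log(3+s)$ is convex and superadditive, so the parallelogram law gives
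$$2\Phi(\|a+b\|/2)+2\Phi(\|a-b\|/2)\le\Phi(\|a\|)+\Phi(\|b\|).\tag{3}$$

In a class of size $N\ge2$, the index $j$ is matched with probability at least $2/3$, and its partner $b$ has mean $-r_j/(N-1)$. By Jensen's inequality,
$$\mathbb E\,\Phi(\|r_j-b\|/2)\ge\Phi(\|r_j\|/2)\ge\Phi(\|r_j\|)/16 .$$
Singleton classes have $r_j=0$. Thus some matching has $\frac1n\sum\Phi(\|r'_j\|)\le23/24$, and so $\|r'\|_\Phi\le(23/24)^{1/4}$.

Order $r'$ optimally. A pair $a,b$ at positions $j,j'$ then contributes
$$\pm\tfrac12n^{-1/2}(a-b)\big(e(jk/n)-e(j'k/n)\big)$$
to the transform of $r-r'$. Swapping the pair reverses this sign and leaves $r'$ unchanged. Lemma 3 and (3) give $V(r)\le V(r')+K$. Hence $V^*\le(23/24)^{1/4}V^*+K$. $\square$

**Lemma 5.** Let $J\subset\mathbb Z_n$ and $G:J\to\Delta_q$. Suppose $\sum_jG(j)$ is an integer vector and $\sum_j(1-\max_iG_i(j))\le\gamma n$. There is a vertex-valued $G'$ on $J$ with the same sum and with $\max_k\|\hat G'(k)-\hat G(k)\|\le K_q\gamma^{1/4}$. Here both functions are extended by zero.

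*Proof.* We first ignore the requirement on the sum. Mark a largest coordinate at each $j$, so that the unmarked coordinates have total mass at most $\gamma n$. By rounding these down and passing to a limit, we may assume that $G$ is dyadic.

Suppose all entries are multiples of $2^{-h}$, $h\ge1$. At each $j$ an even number are odd multiples, and we pair them. At most $2^h\gamma n$ positions have a pair, since each pair contains an unmarked entry. At each such position add $\pm2^{-h}\sum_{\text{pairs }(a,b)}(\mathbf e_a-\mathbf e_b)$, with signs from Lemma 3. Reverse all signs if necessary so that the unmarked mass does not increase.

This stays in the simplex, removes the last binary digit, and costs $K\sqrt q\,2^{-h}(2^h\gamma)^{1/4}$. Sum over $h$. The bound at $k=0$ shows that changing $K_q\gamma^{1/4}\sqrt n$ values restores the sum, at a further cost of $K_q\gamma^{1/4}$. $\square$

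### C. Columns with finitely many values

**Lemma 6.** Fix $q\ge2$ and $L,\eta>0$, and let $n\ge n_0(q,L,\eta)$. Let $p\in\Delta_q$ with $np$ integral. Let $a_1,\dots,a_q$ be vectors of norm at most $L$ with $\sum p_ia_i=0$, and put $\sigma^2=\sum p_i\|a_i\|^2$. There is a partition of $\mathbb Z_n$ into sets $S_i$ of sizes $np_i$ such that, for $k\ne0$,
$$\Big\|\sum_ia_i\hat1_{S_i}(k)\Big\|\le\sigma+\eta,\qquad|\hat1_{S_i}(k)|\le\eta\sqrt n .$$

*Proof.* We may take $a_i\in\mathbb R^q$. By compactness it suffices to treat a sequence of data $(p^{(n)},a^{(n)})$ with $n\to\infty$ that converges to a limit. Write $p,a,\sigma$ for the limiting data, and define a linear map by $\Lambda\mathbf e_i=a_i$. Fix a small $\delta>0$.

*A polynomial close to the vertices.* Start from $F=p$. Repeatedly introduce a new variable $y_l$, and replace $F$ by
$$F+F_iF_{i'}\cos(2\pi y_l)(\mathbf e_i-\mathbf e_{i'}),$$
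where $i\ne i'$ maximize $\int(F_iF_{i'})^2$. The values stay in $\Delta_q$ and the mean stays $p$. The quantity $\int\|F\|^2\le1$ increases by that maximum, which therefore tends to zero. Since $1-\|F\|^2=\sum_{i\ne i'}F_iF_{i'}$, after some $d\ge2$ steps we have $\int\|F\|^2\ge1-\delta$.

Write $F=p+\sum_{s\in\mathcal S}f_se(s\cdot y)$. Each frequency has last nonzero coordinate $\pm1$, so $\mathcal S=\{\pm s_1,\dots,\pm s_D\}$ with the $s_i$ pairwise nonparallel. Allowing zero coefficients, assume $D\ge2$. By convexity, $\sum_s\|\Lambda f_s\|^2\le\sigma^2$. Hence there are weights $m_s=m_{-s}>0$ with
$$\sum_sm_s<1,\qquad\|\Lambda f_s\|<(\sigma+\delta)\sqrt{m_s}.\tag{4}$$

*Spreading the coefficients.* Choose $v$ with all $s\cdot v\neq0$. Choose $b_l^0$ orthogonal to $s_l$ and to no other $s_i$, and put $b_l=b_l^0+\tau b_l^1$. As $\tau\downarrow0$, the numbers $\tau^{-1}|s_i\cdot v|\prod_l|s_i\cdot b_l|$ converge to limits which the choice of $b_i^1$ makes arbitrary positive numbers. As (4) is strict, we may assume
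$$m_s=\tau^{-1}|s\cdot v|\,\Pi_s,\qquad\Pi_s=\prod_l|s\cdot b_l| .$$
Take $\chi$ as in (Q) with $(\int\chi^2)^D\ge1-\delta$. On $\mathbb T^{d+D}$ consider
$$p+(1-\delta)\prod_l\chi(z_l)\cdot\Big(F\big(y+\tfrac R2\textstyle\sum_lb_lz_l^2\big)-p\Big),\qquad|z_l|\le\tfrac12 .$$
By (Q), for large $R$ its coefficient $g_\alpha$ at $\alpha=(s,u)$ is $f_s$ times a scalar of modulus at most $(R^D\Pi_s)^{-1/2}$. Keep only the $(1+o(1))R^D\Pi_s$ frequencies over each $s$ with $|u_l|\le R|s\cdot b_l|/2$ for all $l$. By the rapid decay in (Q), the discarded part is uniformly $o(1)$.

Put $v^*=(v/(\tau R^D),0)$ and $\lambda_\alpha=\alpha\cdot v^*\ne0$. For a fixed large $R$, the truncated real polynomial $P=p+\sum g_\alpha e(\alpha\,\cdot)$ satisfies
$$\sum_\alpha|\lambda_\alpha|<1,\qquad\|\Lambda g_\alpha\|\le(\sigma+\delta)\sqrt{|\lambda_\alpha|},\qquad\int\|P\|^2\ge1-K\delta .$$
Its coordinates sum to one, $P_i\ge\delta p_i/2$, and $P_i\equiv0$ if $p_i=0$. Its frequencies are still pairwise nonparallel up to sign.

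*Sampling.* Apply (P) with widths $|\lambda_\alpha|$. For $0\le j<n$, put $z_{jh}=Hj/n-h+\frac12$ and
$$U(j)=\sum_{h=1}^H\chi(z_{jh})\Big(P\Big(j\theta_h+\frac{n z_{jh}^2}{2H^2}v^*\Big)-p\Big).$$
At most one summand is nonzero. By Poisson summation and (Q), the term $(h,\alpha)$ contributes to $\hat U(k)$ the vector $g_\alpha$ times a scalar of modulus at most $|\lambda_\alpha|^{-1/2}+o(1)$. That scalar is $o(1)$ unless $-k/n$ lies in the arc of length $|\lambda_\alpha|/H$ centered at $\alpha\cdot\theta_h$. These arcs are disjoint, so uniformly in $k$,
$$\|\Lambda\hat U(k)\|\le\sigma+\delta+o(1),\qquad\|\hat U(k)\|=O(1).$$

We also have $\|U\|_2^2\to\int\chi^2\cdot\int\|P-p\|^2$. Indeed, a cross term $\alpha\ne\alpha'$ averages to zero by Poisson summation and (Q) if $\lambda_\alpha\ne\lambda_{\alpha'}$. Otherwise its phase is linear, with frequency $(\alpha-\alpha')\cdot\theta_h\not\equiv0$, and it again averages to zero.

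The mean $\bar U$ is $O(n^{-1/2})$. For large $n$, the function $G=p^{(n)}+U-\bar U$ takes values in $\Delta_q$ and has sum $np^{(n)}$. Since $1-\max_iG_i\le1-\|G\|^2$, Lemma 5 applies with $\gamma=K\delta$. Let $S_i=\{G'=\mathbf e_i\}$. Then $\hat1_{S_i}(k)=O(1)$ for $k\ne0$, so replacing $a$ by $a^{(n)}$ costs $o(1)$. Taking $\delta$ small in terms of $q,L,\eta$ finishes the proof. $\square$

### D. Columns spread over many directions

**Lemma 7.** Fix $Q=2^\ell$ and $T,\varepsilon>0$. There are $\rho_0,n_0$ such that the following holds for $0<\rho\le\rho_0$ and $n\ge n_0$. Let $X_t:\mathbb Z_n\to\mathbb R^m$ be independent mean-zero random functions, supported on fixed disjoint sets of size $Q$. Suppose each is uniform over a list of $Q$ outcomes, with values of norm at most $2T$. Suppose that for all outcomes and all unit vectors $u$,
$$\sum_{t,j}\langle X_t(j),u\rangle^2\le\rho n .\tag{5}$$
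Let $b:\mathbb Z_n\to\mathbb R^m$ have $\max_k\|\hat b(k)\|\le2$, and put $V(k)=\sum_t\mathbb E\|\hat X_t(k)\|^2$. Then for some outcome,
$$\Big\|\hat b(k)+\sum_t\hat X_t(k)\Big\|^2-\|\hat b(k)\|^2-V(k)$$
is at most $\varepsilon$ for every $k$, and at least $-\varepsilon$ for all but $\rho^8n$ values of $k$.

*Proof.* Implied constants depend only on $Q$ and $T$. Index each list by $\ell$ signs. We fix one sign of every $X_t$ in each of $\ell$ rounds. At any stage, let $b'$ be the conditional mean of $b+\sum X_t$, and let $V'(k)$ be the sum of the conditional variances of the $\hat X_t(k)$. We track
$$\Psi(k)=\|\hat b'(k)\|^2+V'(k),$$
which is $O(1)$ by induction.

Choosing the next signs $\zeta$ adds $\sum\zeta_tg_t$ to $b'$, where $g_t$ is supported on the set belonging to $X_t$. Put $Y_k\zeta=\sum\zeta_t\hat g_t(k)$. The change in $\Psi(k)$ is
$$2\operatorname{Re}\langle Y_k\zeta,\hat b'(k)\rangle+\big(\|Y_k\zeta\|^2-\|Y_k\|_F^2\big)+\sum_t\zeta_t\beta_{tk},\qquad\beta_{tk}=O(1/n).\tag{6}$$
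We have $\|Y_k\|_F=O(1)$. By convexity the $g_t$ satisfy (5), so Cauchy–Schwarz gives $\|Y_k\|\le\lambda:=\sqrt{Q\rho}$. Let $Y_k'\zeta$ be the real component of $Y_k\zeta$ along $\hat b'(k)$, or zero if that vector vanishes. Then $\|Y'_k\|_F\le\lambda$.

Let $\mathcal E$ be the symmetric event that

- $|\sum_t\zeta_t\beta_{tk}|\le n^{-1/4}$ for every $k$, and
- $\big|\|Y_k\zeta\|-\|Y_k\|_F\big|\le\rho^{-1/4}\lambda$ for all but $\rho^9n$ values of $k$.

By Hoeffding's inequality, (H) and Markov's inequality, $\mathbb P(\mathcal E)\ge3/4$.

Apply Lemma 2 to all the $Y_k$ and $Y_k'$ with $u_k=\rho^{-1/4}$. For small $\rho$, the resulting $\omega$ has at most $\rho^{40}n$ zeros and elsewhere agrees with some $\zeta\in\mathcal E$. Fill in the zeros by Lemma 3, obtaining $\tilde\zeta$. For every $k$,
$$\|Y_k\tilde\zeta\|\le\|Y_k\|_F+O(\rho^{1/4}),\qquad Y_k'\tilde\zeta=O(\rho^{1/4}),\qquad\sum_t\tilde\zeta_t\beta_{tk}=O(n^{-1/4}+\rho).$$

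The supports are disjoint, so Parseval's identity gives $\frac1n\sum_k\|Y_k(\tilde\zeta-\zeta)\|^2=O(\rho^{40})$. Hence $\|Y_k\tilde\zeta\|\ge\|Y_k\|_F-O(\rho^{1/4})$ outside $2\rho^9n$ frequencies.

Thus (6) at $\tilde\zeta$ is at most $O(\rho^{1/4}+n^{-1/4})$ everywhere, and obeys the same bound in modulus outside those frequencies. Sum over the $\ell$ rounds. $\square$

### E. Observability with optimal conditioning

*Proof of Theorem 2.* We work with the normalized columns, which have sum zero and $\|x\|_2=1$. By Lemma 1 it suffices, for small $\varepsilon$, to order them so that $\big|\|\hat x(k)\|-1\big|\le K\varepsilon$ for all $k\ne0$. Here $O(\cdot)$ hides absolute constants.

Call a column *heavy* if its norm exceeds $T$, and *light* otherwise. By the hypothesis on $\psi$, we can fix $T=T(\psi,M,\varepsilon)\ge2$ with $\|x1_{\rm heavy}\|_\Phi\le\varepsilon$. At most $n/4$ columns are then heavy. Fix a power of two $Q\ge(T/\varepsilon)^4$. Next fix $\rho_0$, small in terms of $\varepsilon,T,Q$. Throughout, $n$ is large in terms of the fixed parameters.

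Let $\mu$ be the mean of the light columns. Let $\rho_1$ be the largest eigenvalue of
$$\Sigma=\frac1n\sum_{\rm light}(x_j-\mu)(x_j-\mu)^T,$$
and put $\rho=\min(\rho_0,\rho_1)$. Since $\|\mu\|\le2\varepsilon$, we have $0<\operatorname{tr}\Sigma\le1$, so $\rho>0$.

*Step 1: a reserve.* Choose $\delta$ between $\frac12(\varepsilon/T)^4$ and $(\varepsilon/T)^4$ with $\delta n$ an even integer. Let $u_1$ be a top unit eigenvector of $\Sigma$. Reserve the $\delta n/2$ light columns with the largest values of $s_j=\langle x_j-\mu,u_1\rangle$, and the $\delta n/2$ with the smallest. Write the means of these two groups as $a_*\pm\kappa u_*$, with $\|u_*\|=1$ and $\kappa\ge0$.

The light $s_j$ sum to zero and satisfy $|s_j|\le2T$, so their positive parts sum to at least $\rho_1n/(4T)$. In decreasing order, their partial sums are concave and vanish at both ends. The top group therefore has mean at least $\rho_1/(4T)$, and the bottom group is symmetric. Thus
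$$\rho/(4T)\le\kappa\le T .\tag{7}$$

*Step 2: classes and tuples.* We divide the unreserved light columns into classes. If $\rho_1\le\rho_0$, use one class. Otherwise, project onto the eigenvectors of $\Sigma$ with eigenvalues above $\rho_0/4$, of which there are at most $4/\rho_0$. Classify the projections by cells of diameter at most $\sqrt{\rho_0}/2$. This gives at most $q=q(\rho_0,T)$ classes.

In either case, if $\mu_j$ is the mean of the class containing $x_j$, then
$$\sum_j\langle x_j-\mu_j,u\rangle^2\le\rho n\quad\text{for all unit }u.\tag{8}$$
In the second case, the projected part and its complement each contribute at most $\frac12\sqrt{\rho_0n}$ to the square root of this sum.

Split each class at random into $Q$-tuples, leaving fewer than $Q$ columns over. The expected squared distance from a tuple mean to its class mean is at most $T^2/Q$. Fix a splitting for which the average over tuples obeys this bound.

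Define a list $b$ by replacing each column in a tuple by its tuple mean, and each reserved column by $a_*$. Leave the heavy and leftover columns unchanged. Add the heavy columns to the largest class. Then distribute the reserved columns among the classes in proportion to their sizes, with error less than one in each. Let $n_i$ be the new class sizes, let $a_i$ be the class means of $b$, and let $a$ be the corresponding list. Then $\|a_i\|\le T+2q$ and $\sum n_ia_i=0$.

We claim that
$$\|b-a\|_\Phi\le K\varepsilon .\tag{9}$$
Measure first from the old class means, which have norm at most $T$. The tuples contribute $KTQ^{-1/4}$, the reserve $KT\delta^{1/4}$, the leftovers $KT(qQ/n)^{1/4}$, and the heavy columns $2\varepsilon$. By Jensen's inequality, passing to the new means at most doubles the norm. This proves (9).

Let $E_t\le QT^2$ be the sum of squared distances of the columns of tuple $t$ from their mean. Put $\sigma=\|a\|_2\le1$. By orthogonality and (9),
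$$\sigma^2+\frac1n\sum_tE_t=1+O(\varepsilon).\tag{10}$$

*Step 3: placing the means.* Apply Lemma 6 with $\eta=\min\{1/(qQ),\varepsilon\rho_0^8/3\}$, and put class $i$ on $S_i$. Then $\|\hat a(k)\|\le\sigma+\eta$ for all $k$. By Parseval's identity,
$$\|\hat a(k)\|^2\ge\sigma^2-\varepsilon\quad\text{outside at most }\rho^8n\text{ frequencies}.\tag{11}$$
When $\rho_1\le\rho_0$ there is one class and $a=0$, so these statements hold trivially.

Append orthogonal coordinates to $b$. Give each member of tuple $t$ the label $\varepsilon\mathbf f_t$, each reserved column the label $\varepsilon\mathbf f_*$, and all others the label zero, where the $\mathbf f$'s are orthonormal. Apply Lemma 4 to the augmented list, and keep the name $b$ for the reordered list. By (9), the error is $K\varepsilon$.

Let $Z$ be the set of positions of the reserve. Let $\tau_t(k)$ be the sum of $e(jk/n)$ over the positions of tuple $t$. For $k\ne0$, the three groups of coordinates give
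$$\|\hat b(k)-\hat a(k)\|\le K\varepsilon,\qquad\sum_t|\tau_t(k)|^2\le Kn,\qquad|\hat1_Z(k)|\le K .\tag{12}$$
The last two bounds require us to check the class means of the labels, with the factor $\varepsilon$ removed.

- The means of the tuple labels are mutually orthogonal, with squared norms at most $Q/n_i$. Since $|\hat1_{S_i}(k)|^2\le(n_i/\sqrt n)\,\eta\sqrt n$, their transform has squared norm at most $qQ\eta\le1$.
- The means of the reserve label are within $1/n_i$ of the constant $\delta$. Their transform is therefore at most $q/\sqrt n$.

*Step 4: placing the tuples.* Put each tuple on its positions in an independent, uniformly random order. Given that order, let $X_t$ be a uniformly random cyclic shift of it, minus the tuple mean. Averaged over the initial order,
$$\mathbb E\|\hat X_t(k)\|^2=\frac{E_t}n\cdot\frac{Q^2-|\tau_t(k)|^2}{Q(Q-1)} .$$
For each order, the variance of $\hat X_t(k)$ is at most $4Q^2T^2/n$. By Hoeffding's inequality and (12), we may fix the initial orders so that
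$$V(k)=\frac1n\sum_tE_t+O(\varepsilon)\quad\text{for all }k\ne0 .$$

Condition (5) follows from (8), because the tuple mean minimizes the sum of squares within its tuple. Apply Lemma 7, and let $w=b+\sum_tX_t$. This is an ordering of the actual unreserved columns, with $a_*$ at every position of $Z$.

By (10)–(12), $\|\hat w(k)\|\le1+K\varepsilon$ for all $k\ne0$. Moreover, for an absolute $K_3$, the symmetric set
$$B=\{k\ne0:\|\hat w(k)\|<1-K_3\varepsilon\}$$
has at most $2\rho^8n$ elements.

*Step 5: repairing $B$ with the reserve.* For $k\in B$ with $0<k<n/2$, choose $z_k\in\mathbb C$ with
$$|z_k|^2=1-\|\hat w(k)\|^2,\qquad\operatorname{Re}\langle\hat w(k),z_ku_*\rangle=0,$$
and put $z_{-k}=\bar z_k$. Then $\|\hat w(k)\pm z_ku_*\|=1$ for either sign. If $n/2\in B$, choose a real $z_{n/2}$, of modulus at most $2$, with $\|\hat w(n/2)+z_{n/2}u_*\|=1$. Put $z_k=0$ off $B$.

Define a real function $y$ by $\hat y(k)=\zeta_kz_k/(\kappa\delta)$, where $\zeta_{-k}=\zeta_k$ are signs and $\zeta_{n/2}=1$. We have
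$$\widehat{y1_Z}(k')-\delta\hat y(k')=n^{-1/2}\sum_{k\ne k'}\hat y(k)\,\hat1_Z(k'-k).\tag{13}$$
By (12), each pair $\pm k$ contributes at most $K/(\kappa\delta\sqrt n)$ to any value $y_j$ and to any value of (13). Apply Lemma 3 to the direct sum of these two families. By (7), it gives signs for which all these values have modulus at most
$$\frac{K(|B|/n)^{1/4}}{\kappa\delta}\le\frac{KT\rho}\delta\le\frac\varepsilon T,$$
provided $\rho_0$ was chosen small enough. The possible term at $n/2$ fits within the same bound.

Subtract from $y$ its mean on $Z$. By (12), this changes $\widehat{y1_Z}$ by $O(\varepsilon/T)$ at nonzero frequencies. Apply Lemma 5 on $Z$ to $(\frac{1+y}2,\frac{1-y}2)$, with $\gamma=\delta$. We obtain $f:Z\to\{\pm1\}$ with sum zero and
$$\kappa\hat f(k)=\zeta_kz_k+O(\varepsilon)\qquad(k\ne0).$$

Put the two reserved groups on $\{f=1\}$ and $\{f=-1\}$. Order them by Lemma 4, treating all other positions as singleton classes, at a cost of $KT\delta^{1/4}\le K\varepsilon$. Every column has now been placed exactly once, and
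$$\hat x(k)=\hat w(k)+\zeta_kz_ku_*+O(\varepsilon).$$
Hence $\|\hat x(k)\|=1+O(\varepsilon)$ for all $k\ne0$. No threshold on $n$ depended on $m$. $\square$

### F. Sharpness of the moment condition

*Proof of Theorem 3.* Let $h\to\infty$ along a sequence with $\psi(h)\le M_0h^2\log h$. Put
$$s=\lfloor\tfrac14\log h\rfloor,\qquad n=\lfloor(sh/4L)^2\rfloor .$$
Let $C$ have $s$ entries equal to $h$, with the others equal to $\pm1$ and as balanced as possible. The mean is positive and $O(n^{-1/2})$, and the variance is $1+(16L^2+o(1))/s$. For large $h$, the normalized columns therefore satisfy
$$\frac1n\sum_j\psi(|x_j|)\le\psi(2)+\frac{s\psi(h)}n\le\psi(2)+70L^2M_0=:M .$$

Fix any ordering, with the large entries at $j_1,\dots,j_s$. Cut $\mathbb T^s$ into $6^s$ equal cubes. One cube contains $(kj_1/n,\dots,kj_s/n)$ for all $k$ in a set $B$ with $|B|\ge n6^{-s}$. Put
$$\nu_j=\Big|\frac1{|B|}\sum_{k\in B}e(jk/n)\Big|^2 .$$
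Then $\nu_{j_i}\ge\cos(\pi/3)=\frac12$, while $\sum_j\nu_j=n/|B|\le6^s\le n^{1/4}$. Consequently,
$$\frac1{|B|^2}\sum_{k,k'\in B}\hat x(k-k')=n^{-1/2}\sum_jx_j\nu_j\ge(1-o(1))\frac{sh}{2\sqrt n}-2n^{-1/4}=2L-o(1).$$
Since $\hat x(0)=0$, some $k\ne0$ has $|\hat x(k)|\ge2L-o(1)$. By Parseval's identity, another nonzero frequency has $|\hat x(k)|\le1+o(1)$. Lemma 1 completes the proof. $\square$
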